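# Hardness of Approximation for the Min-Max Waiting Time Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the min-max starting time problem, a sequence of n jobs is assigned to m identical machines, each of which runs its jobs in the order of the sequence. Epstein and Tassa gave a polynomial time approximation scheme for it. We ask whether such a scheme still exists when the jobs arrive over time, in the order of the sequence, and the longest wait is to be minimized. Our main result is that, with m part of the input, this problem is NP-hard to approximate within c lg lg n for some constant c > 0. The same holds if the order constraint is dropped. For the ordered problem we also show that slightly faster machines remove the obstacle: for every fixed ε > 0, a polynomial time algorithm with machines of speed 1 + ε matches the optimum for machines of speed 1.

## 1 Introduction

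A clinic with m doctors has a list of tomorrow's patients. The list says when each patient will arrive and how long the visit will take. Every patient has to be sent to one of the doctors, and every doctor sees patients in the order of the list. The manager wants the longest stay in the waiting room to be as short as possible.

If everybody arrives at opening time, this is the min-max starting time problem. Epstein and van Stee [7] introduced its on-line version and gave a 12-competitive algorithm. Epstein and Tassa [8] gave a Polynomial Time Approximation Scheme (PTAS) for the off-line version. We study the off-line problem with arbitrary arrival times, which we call the *min-max waiting time problem*. To our knowledge, its approximability has not been considered before.

There are two reasons to expect at least a constant ratio. First, if the visit is counted together with the wait, the objective becomes the maximum flow time, which list scheduling approximates within 3 − 2/m [3, 16]. Second, objectives such as maximum tardiness are inapproximable because it is NP-hard to decide whether the optimum is zero, and here that question is easy (Proposition 1).

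The closest earlier work concerns jobs with time windows and no order constraint. A wait of at most T corresponds to a window that is longer than the job by a *slack* of T. Cieliebak et al. [6] showed that, for integer data, feasibility is polynomial when all slacks are at most 1 and NP-hard when they are at most 2. A result of that kind can exclude only ratios below 3/2. Van Bevern, Niedermeier and Suchý [4] studied the parameterized complexity of the same problem. Chuzhoy and Naor [5] proved an Ω(lg lg n) hardness bound for a different problem, in which each job has an arbitrary list of allowed intervals and the number of machines is minimized.

We prove two results.

* It is NP-hard to distinguish instances in which nobody has to wait more than 2 from instances in which somebody has to wait Ω(lg lg n), even if the order is ignored (Theorem 1). Hence no constant ratio is achievable unless P = NP. In terms of windows, instances that are feasible with slack 2 remain hard to schedule when every slack is enlarged to c lg lg n, for a suitable c > 0.
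* For every fixed ε > 0, one can find in polynomial time an assignment whose longest wait at speed 1 + ε is at most the optimum of the ordered problem at speed 1 (Theorem 2).

When all jobs arrive together, a factor of 1 + ε in the objective and a factor of 1 + ε in the speed are the same thing. The scheme of [8] can therefore be read in two ways, and our results show that only the second reading extends to arrival times. Extra speed as a tool of analysis is due to Kalyanasundaram and Pruhs [15]. Im et al. [14] used it to obtain quasi-polynomial algorithms for general windows without an order constraint.

Formally, an instance consists of m < n machines and n jobs, with integer release times 0 ≤ r₁ ≤ … ≤ r_n and positive integer sizes p₁, …, p_n. An assignment A maps jobs to machines. Each machine runs its jobs without preemption, by increasing index, and starts each one as soon as it is released and the previous one has ended. At speed σ, job j takes time p_j/σ. The *wait* of job j is its starting time minus r_j. We write W_σ(A) for the longest wait at speed σ, and OPT = min_A W₁(A). Logarithms are to base 2.

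List scheduling gives each job in turn to a machine that becomes free first. It provides a weak but finite guarantee.

**Proposition 1.** *The assignment A of list scheduling satisfies W₁(A) ≤ n·OPT. In particular, it is optimal if OPT = 0.*

*Proof.* Let T = OPT. Just before job j is assigned, let g₁ ≤ … ≤ g_m and o₁ ≤ … ≤ o_m be the times at which the machines become free under A and under an optimal assignment, where values below r_j are raised to r_j. We claim that g_i ≤ o_i + (j − 1)T for all i. This is clear for j = 1.

Suppose that the optimal assignment puts job j on the machine of o_k. Then r_j ≤ o₁ ≤ o_k ≤ r_j + T. Pair g₁ + p_j with o_k + p_j, pair g_k with o₁ if k > 1, and pair every other g_i with o_i. In each pair the first number exceeds the second by at most jT. Raising the values to r_{j+1} and sorting preserves this bound, which proves the claim. Job j thus waits g₁ − r_j ≤ jT. ∎

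Section 2 contains the lower bound and Section 3 the algorithm.

## 2 Hardness of Approximation

We first restate a special case of the problem in terms of paths in a graph. We use the following terms.

1. A *network* is an acyclic directed multigraph with edge weights w(e) ∈ {−1, 0, 1, 2}. It has a source s and a sink t, and every other vertex has equal, positive in-degree and out-degree.
2. A *routing* is a partition of the edges into s–t paths.
3. Under a routing, the *delay* z(e) is 0 if e leaves s. If e′ follows e on a path, then z(e′) = max{0, z(e) + w(e)}.
4. The *cost* of a routing is the largest delay of an edge.

**From networks to jobs.** Consider a network with n edges, m of which leave s. Number the vertices 0, …, ν in topological order, with s = 0 and t = ν, and let M = 2n + 6. We take m machines and turn every edge e = (u, v) into a job with

r_e = uM, p_e = (v − u)M + w(e). (1)

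The jobs are listed by release time. Long jobs that pass a small delay along a machine appear also in the reduction of [4].

**Proposition 2.** *The optimum of instance (1) equals the least cost of a routing. This remains true if machines may run their jobs in any order and may idle at will.*

*Proof.* Given a routing, put each path on its own machine. Release times increase along a path, so the order is respected. If e = (u, v) waits z(e), it ends at time vM + z(e) + w(e), and the next job of the path is released at vM. Hence the waits equal the delays. In particular, the optimum is at most 2n.

Conversely, take any schedule with waits of at most 2n. Job (u, v) starts in [uM, uM + 2n] and ends in [vM − 1, vM + 2n + 2]. For 0 ≤ i < ν, it is therefore running at time iM + 2n + 3 if and only if u ≤ i < v. By the degree condition, exactly m edges satisfy u ≤ i < v. So at each of these ν times every machine runs exactly one job.

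It follows that the ranges {u, …, v − 1} of the jobs on one machine partition {0, …, ν − 1}. These jobs thus form an s–t path. By induction along the path, each job waits at least its delay in the resulting routing. ∎

**The source of hardness.** We rely on two known results.

(F) [9, Proposition 2.1.2] Consider CNF formulas in which every clause has three literals on distinct variables and every variable occurs in five clauses. For some constant γ > 0, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every truth assignment satisfies at most a fraction 1 − γ of the clauses. We call the latter formulas *bad*.

(E) For every α > 0 there is a D such that, for every κ, a D-regular multigraph on κ vertices with nontrivial eigenvalues of absolute value at most αD can be built in time polynomial in κ [2, Chapters 21–22]. In such a graph, the fraction of walks of k steps that stay inside a given set of βκ vertices is at most (β + α)^k [13, Theorem 3.6].

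A *conflict system* consists of disjoint nonempty *classes* of *labels*, and a set of *conflicts*. A conflict is a pair of labels from different classes. A *selection* is a set of labels, at most one from each class, that contains no conflict. The next lemma is the construction of [10], amplified by walks as in [1]. We include the proof because we need the bounds in (i).

**Lemma 1.** *There is an integer constant C ≥ 1 with the following property. Given a formula φ as in (F), with κ clauses, and an integer h ≥ 1, put Δ = 2^{Ch}. In time polynomial in κ and 2^h, one can either establish that φ is unsatisfiable or build a conflict system such that:*

*(i) it has κR classes for an integer R ≤ Δ, and each class has at most Δ labels and is involved in at most Δ conflicts;*

*(ii) if φ is satisfiable, some selection meets every class;*

*(iii) if φ is bad, every selection meets at most a fraction 2^{−h} of the classes.*

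*Proof.* Build the graph of (E) on the clauses, with α = γ/2. Choose d = O(h) such that (1 − γ/2)^{d−1} ≤ 2^{−h}. There is one class for each walk of d − 1 steps, so R = D^{d−1}. A label chooses one literal from each of the d clauses of the walk, with no two chosen literals complementary. If some walk has no label, φ is unsatisfiable. Labels of different classes conflict if they contain complementary literals.

A class has at most 3^d labels. Its walk shares a variable with at most 15d²D^{d−1} walks, and each of these accounts for at most 9^d conflicts. This gives (i). For (ii), choose literals that are true under a satisfying assignment. For (iii), extend the literals of a selection to a truth assignment. Every walk whose class is met stays inside the set of satisfied clauses, so (E) applies. ∎

**The construction.** Fix φ and an integer L ≥ 1. We build networks G₀, …, G_L. Each has some distinguished edges of weight 0 into t, called *outlets*. The outlets of G_ℓ are partitioned into c_ℓ *cells* of N_ℓ outlets each, where κ divides c_ℓ. Under a routing, a cell is *ℓ-late* if one of its outlets has delay at least ℓ.

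The aim is that, for a bad formula, most cells of G_ℓ are ℓ-late under every routing. We cannot tell which outlet of a cell carries the delay, so all its outlets are treated alike. Paths coming from some cells must choose a label and cross that label's grid from left to right. Paths coming from other cells test a conflict by crossing one of its two grids from top to bottom. If both kinds of path enter a grid in sufficient numbers, one of them is forced out with a larger delay. Grids in which paths cannot cross are familiar from the edge-disjoint paths problem [11, 12]. Here a failed crossing costs only a constant, and the recursion makes these costs add up.

The network G₀ consists of κ parallel s–t edges of weight 0, each forming a cell. Thus c₀ = κ and N₀ = 1. Define

h_ℓ = 2(C + 3)^{L−ℓ}, 1 ≤ ℓ ≤ L. (2)

To build G_{ℓ+1}, write N = N_ℓ and apply Lemma 1 with h = h_{ℓ+1}. This gives a conflict system and numbers Δ and R. Let H be the disjoint union of c_ℓ/κ copies of that system. It has c_{ℓ+1} := Rc_ℓ classes and at most Δc_{ℓ+1} conflicts, and it also satisfies (ii) and (iii). Below, all copies of G_ℓ share s and t, and new edges have weight 0 unless stated otherwise.

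*Step 1: Copies.* Take R *primary* copies of G_ℓ, and give each class of H one of their cells. Take 4NΔR *secondary* copies, and give each conflict 4N of their cells. No cell is given twice.

*Step 2: Forks.* Redirect every outlet of every cell given out in Step 1 from t to a new vertex of its own. From that vertex add one edge to another new vertex, called a *fork*. This edge has weight 2 for a primary outlet and weight 1 for a secondary outlet. Each class now has N forks, and each conflict has 4N² forks.

*Step 3: Grids.* Every label λ gets a grid. It has N rows, one for each fork of the class of λ. It has K columns, one for each fork of each conflict that contains λ. A site (i, j) consists of two vertices u_{ij} and v_{ij}. The edges are:

* at each site, a *bridge* u_{ij} → v_{ij}, a *side outlet* u_{ij} → t, and an edge s → v_{ij};
* v_{ij} → u_{i,j+1} for j < K, and v_{ij} → u_{i+1,j} for i < N;
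* an edge from the fork of row i to u_{i1}, and an edge from the fork of column j to u_{1j};
* for each row, a *right exit* v_{iK} → t;
* for each column, an edge of weight −1 from v_{Nj} to a new vertex, followed by a *bottom outlet* from that vertex to t.

If K = 0, each row is a single right exit from its fork to t.

*Step 4: Balancing.* A fork with k outgoing edges receives k − 1 new edges from s.

*Step 5: Cells.* The new cell of a class consists of the side and bottom outlets in the grids of its labels. These grids have at most 4ΔN² columns in total, so the cell has at most 4ΔN²(N + 1) outlets. We pad it with new s–t edges to exactly

N_{ℓ+1} = 8ΔN³ (3)

outlets. No other edge is an outlet of G_{ℓ+1}. In particular, right exits are not outlets.

Every u_{ij} and v_{ij} has two incoming and two outgoing edges, and the other vertices besides s and t are balanced too. Edges lead from the copies to the forks, from the forks to the grids, and rightward or downward within a grid. Hence G_{ℓ+1} is a network. Any routing of it induces a routing of each copy of G_ℓ, with the same delays on the edges of that copy.

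**Proposition 3.** *If φ is satisfiable, then G_ℓ has a routing of cost at most 2 in which every outlet has delay 0.*

*Proof.* This is clear for G₀. For G_{ℓ+1}, route all copies of G_ℓ by induction, and fix a selection that meets every class of H. We extend the paths that reach the forks.

A path from a primary outlet enters the grid of the selected label of its class and follows its own row to the right exit. Its delay there is 2.

A path from a secondary outlet belongs to a conflict, which contains at least one unselected label. The path enters the grid of such a label and follows its own column. Its delay is 1 in the grid and 0 on the bottom outlet.

Each grid is used only along rows or only along columns, so these paths are edge-disjoint. The unused edges form an acyclic graph that is balanced at every vertex other than s and t. They can therefore be partitioned into s–t paths. None of them has positive weight, so they all have delay 0. ∎

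Let δ_ℓ be the maximum, over all routings of G_ℓ, of the fraction of cells that are not ℓ-late. Clearly δ₀ = 0.

**Proposition 4.** *If φ is bad, then δ_{ℓ+1} ≤ 2^{−h} + 3Δδ_ℓ, where h = h_{ℓ+1} and Δ = 2^{Ch}.*

*Proof.* Fix a routing of G_{ℓ+1}.

*Paths cannot cross.* We claim that no grid contains both a path that enters from a row fork and leaves by a right exit, and a path that enters from a column fork and leaves by a bottom outlet.

Suppose that two such paths exist. Each uses the bridge of every site that it visits, and moves between sites by steps to the right or downward. View them in ℤ². Extend the first by horizontal rays at both ends, and the second by vertical rays at both ends. Each extended path has exactly one point on every diagonal i + j = k.

On that diagonal, subtract the row of the second path from the row of the first. The difference is positive for very small k and negative for very large k, and it changes by at most 1 at a time. So the extended paths meet. The common point has its row in [1, N], since it lies on the first path, and its column in [1, K], since it lies on the second. It is therefore on none of the rays. Both paths use its bridge, a contradiction.

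*Discarding classes.* Let U be the set of classes whose new cell is not (ℓ+1)-late. Call a conflict *weak* if at least 2N of its 4N cells are not ℓ-late. The secondary copies have 4NΔc_{ℓ+1} cells, so at most 2Δδ_ℓc_{ℓ+1} conflicts are weak.

For each weak conflict whose two classes are both in U, discard one of them. Discard also the classes whose primary cell is not ℓ-late, of which there are at most δ_ℓc_{ℓ+1}. The remaining set U′ ⊆ U satisfies

|U′| ≥ |U| − 3Δδ_ℓc_{ℓ+1}. (4)

*Reading off labels.* For x ∈ U′, choose an outlet of delay at least ℓ in the primary cell of x. Its path enters the grid of some label λ(x) of x, with delay at least ℓ + 2. On a side outlet it would have delay at least ℓ + 2, and on a bottom outlet at least ℓ + 1. Both are excluded because x ∈ U. So this path leaves by a right exit.

*The labels form a selection.* Suppose that λ(x) and λ(y) conflict, where x, y ∈ U′. This conflict is not weak, so at least 2N + 1 of its cells are ℓ-late. Hence at least 2N + 1 paths enter the grids of λ(x) and λ(y) from column forks with delay at least ℓ + 1.

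At least N + 1 of them enter the same grid, say that of λ(x). None takes a side outlet, because x ∈ U. At most N take right exits. So one leaves by a bottom outlet. Together with the path chosen for x, this contradicts the claim above.

By (iii), |U′| ≤ 2^{−h}c_{ℓ+1}. The proposition now follows from (4). ∎

**The size of the gap.** It remains to solve the recurrences and choose L.

**Theorem 1.** *There is a constant c > 0 such that, with m part of the input, it is NP-hard to distinguish between*

*(a) instances with OPT ≤ 2, and*

*(b) instances in which every non-preemptive schedule, whether or not it respects the order, has a wait of at least c lg lg n.*

*This holds even if all release times and sizes are integers of magnitude O(n²). Consequently, unless P = NP, no polynomial time algorithm has a ratio smaller than (c/2) lg lg n, with or without the order constraint.*

*Proof.* Let φ be bad. We show that δ_ℓ ≤ 2^{1−h_ℓ} for 1 ≤ ℓ ≤ L. For ℓ = 1 this follows from Proposition 4 and δ₀ = 0. For the inductive step, let h = h_{ℓ+1} ≥ 2. By (2) we have h_ℓ = (C + 3)h, so

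δ_{ℓ+1} ≤ 2^{−h} + 3·2^{Ch}·2^{1−(C+3)h} = 2^{−h} + 6·2^{−3h} ≤ 2^{1−h}.

Thus δ_L ≤ 1/2, and every routing of G_L has cost at least L. If φ is satisfiable, some routing has cost at most 2, by Proposition 3.

Next we bound the size. Every value of Δ that is used is at most Δ₁ = 2^{Ch₁}, and lg Δ₁ = 2^{O(L)}. By (3),

8Δ₁N_{ℓ+1} ≤ (8Δ₁N_ℓ)³, and hence lg N_ℓ ≤ 3^ℓ lg(8Δ₁) = 2^{O(L)}.

The network G_{ℓ+1} consists of (1 + 4NΔ)R copies of G_ℓ and O(ΔN³) new edges for each of the Rc_ℓ classes. Since G_ℓ has at least c_ℓ edges, one step multiplies the number of edges by O(Δ₁²N_ℓ³). So there is a constant a such that lg Δ₁ and lg(n/κ) are both at most 2^{aL}, where n is the number of edges of G_L.

Take L = ⌊(lg lg κ)/a⌋. Then Δ₁ ≤ κ and κ ≤ n ≤ κ², and the construction takes polynomial time. For large κ we have L ≥ (lg lg n)/(2a). Formulas with bounded κ, and formulas that Lemma 1 finds unsatisfiable, are decided directly. For all others we output the instance (1) of G_L, whose numbers are O(n²). Proposition 2 and (F) give the theorem with c = 1/(2a). ∎

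## 3 An Approximation Scheme with Faster Machines

In Section 2, a delay survives a very long job unchanged. A slightly faster machine makes up the delay during such a job, and the algorithm below is based on this observation.

Let ε ≤ 1/10, with 1/ε an integer. Given a guess T > 0, we either find an assignment A with W_{1+16ε}(A) ≤ T or conclude that OPT > T. We scale time so that T = 1.

For an assignment A, sizes p and indices i ≤ j, let

Λ(i, j) = ∑ { p_h : i ≤ h < j, A(h) = A(j) }.

At speed σ, job j starts at time max_{i≤j} (r_i + Λ(i, j)/σ). Indeed, every term is a lower bound, and equality holds for the last job i ≤ j on the same machine that does not wait. Hence W_σ(A) ≤ 1 if and only if σ is at least

ρ(A; p, r) := max_{i≤j} Λ(i, j) / (r_j − r_i + 1). (5)

**Discretizing the release times.** Let r′_j = ε⌊r_j/ε⌋, and keep the order of the jobs. Every denominator in (5) changes by less than ε and stays at least 1. So passing from r to r′, or back, multiplies ρ by at most 1 + ε. Jobs with the same value of r′ form a *batch*.

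**Preprocessing the small jobs.** A job is *small* if p_j ≤ ε², and *large* otherwise. We apply the prefix sum rounding of [8] within each batch. If P(k) is the total size of the first k small jobs of the batch, then its k-th small job gets the new size

ε² ( ⌈P(k)/ε²⌉ − ⌈P(k−1)/ε²⌉ ) ∈ {0, ε²}.

Large jobs keep their sizes. Denote the new sizes by q. For any run of consecutive small jobs of a batch, the totals under p and under q differ by at most ε². The next proposition adapts the exchange argument of [8].

**Proposition 5.** *Let (x, y) be (p, q) or (q, p). From any assignment A, one can compute in polynomial time an assignment B with ρ(B; y, r′) ≤ ρ(A; x, r′) + 3ε.*

*Proof.* *Description of B.* Large jobs stay where they are. Fix a batch, number its small jobs 1, …, b, and let X(k) be the x-size of the first k of them. Consider the machines to which A gives some of these jobs. Order them by the last such job that they receive, f₁ < f₂ < …. Let τ_k be the x-size of the small jobs of the batch on the first k of these machines.

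Put t₀ = τ₀ = 0, and let t_k be the largest t ∈ {0, …, f_k} with X(t) ≤ τ_k. The sequence t_k is nondecreasing and ends at b. Assignment B gives the k-th machine the small jobs t_{k−1} + 1, …, t_k.

We have X(t_k) ≥ τ_k − ε². If t_k = f_k, this holds because X(f_k) ≥ τ_k. Otherwise it holds because X(t_k + 1) > τ_k. So the jobs that B gives to the k-th machine have y-size at most

X(t_k) − X(t_{k−1}) + ε² ≤ τ_k − τ_{k−1} + 2ε². (6)

*The estimate.* Consider a pair i ≤ j in (5) for B. We may assume that i is the first job of its batch, since moving it there keeps the denominator and does not decrease the numerator. Let j′ be the last job in the batch of j that A puts on machine B(j). It exists and satisfies j′ ≥ j, because large jobs do not move and t_k ≤ f_k.

Let Λ_B refer to B with sizes y, and Λ_A to A with sizes x. Every large job counted in Λ_B(i, j) is counted in Λ_A(i, j′). The jobs from i to j meet ν ≤ (r′_j − r′_i)/ε + 1 batches. All small jobs that A puts on machine B(j) in these batches, except possibly j′, are counted in Λ_A(i, j′). By (6),

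Λ_B(i, j) ≤ Λ_A(i, j′) + 2ε²ν + ε² ≤ Λ_A(i, j′) + 3ε(r′_j − r′_i + 1).

Since r′_{j′} = r′_j, the proposition follows. ∎

**Discretizing the sizes.** Let p̂_j be q_j/(1 + 4ε) rounded down to a multiple of ε³. Every nonzero q_j is at least ε², so

(1 − 2ε) q_j/(1 + 4ε) ≤ p̂_j ≤ q_j/(1 + 4ε). (7)

If OPT ≤ 1, Proposition 5 gives an assignment A with ρ(A; q, r′) ≤ 1 + 4ε, and therefore ρ(A; p̂, r′) ≤ 1.

**The core algorithm.** Call job j *long* if p̂_j > 1/ε. We process the jobs in order and keep a number F_k for each machine, initially 0. Job j may be put on machine k if F_k ≤ r′_j + 1. Then F_k becomes r′_j + p̂_j if j is long, and max{F_k, r′_j} + p̂_j otherwise. Thus a long job erases the current delay. An assignment is *admissible* if all its steps are allowed.

**Proposition 6.** *Every assignment with ρ(A; p̂, r′) ≤ 1 is admissible. Every admissible assignment satisfies ρ(A; p̂, r′) ≤ 1/(1 − ε). One can find an admissible assignment, or establish that none exists, with n^{O(1/ε⁴)} arithmetic operations.*

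*Proof.* At speed 1, induction shows that F_k never exceeds the true time at which machine k becomes free. This gives the first statement.

For the second, run an admissible assignment at speed 1/(1 − ε). We show by induction that machine k is free by time F_k. If this holds before job j is put on k, then j starts by max{F_k, r′_j} ≤ r′_j + 1. A job that is not long then ends by the new value of F_k. A long job ends by

r′_j + 1 + (1 − ε)p̂_j ≤ r′_j + p̂_j.

This completes the induction, and no job waits more than 1.

For the third, let the *state* before job j be the multiset of the m numbers max{0, F_k − r′_j}. The state determines the allowed steps and the states that they lead to. All its entries are multiples of ε³.

An entry above 1 + 1/ε must equal r′_i + p̂_i − r′_j for a long job i < j. Conversely, if i < j is long and this value exceeds 1 + 1/ε, then no job between i and j was allowed on its machine, so the value is an entry. The entries above 1 + 1/ε are therefore the same in all states reachable before job j.

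Each other entry takes one of ε⁻⁴ + ε⁻³ + 1 values. So there are (m + 1)^{O(1/ε⁴)} states for each j. Admissible assignments correspond to paths through the layered graph of states, which we search layer by layer. ∎

**The main loop.**

1. Run list scheduling, and let W be its longest wait. If W = 0, output its assignment.
2. To test an integer T ≥ 1, scale by T, compute r′, q and p̂, and run the core algorithm. The test succeeds if an admissible assignment exists.
3. By binary search in {1, …, W}, find a T whose test succeeds and such that either T = 1 or the test of T − 1 fails.
4. Apply Proposition 5, with (x, y) = (q, p), to the admissible assignment found for T, and output the result.

**Performance estimates.**

**Theorem 2.** *For every 0 < ε ≤ 1, an assignment B with W_{1+ε}(B) ≤ OPT can be computed in time n^{O(1/ε⁴)} times a polynomial in the length of the input.*

*Proof.* If W = 0 there is nothing to prove. Otherwise OPT is a positive integer, by Proposition 1. Every T ≥ OPT passes the test, by the observation after (7) and Proposition 6. So the binary search is well defined and ends with T ≤ OPT.

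Let A be the admissible assignment for this T. By Proposition 6 and (7),

ρ(A; q, r′) ≤ (1 + 4ε)/((1 − ε)(1 − 2ε)) ≤ 1 + 10ε.

The output B therefore satisfies ρ(B; p, r) ≤ (1 + ε)(1 + 13ε) ≤ 1 + 16ε. In the original time scale, this means that W_{1+16ε}(B) ≤ T ≤ OPT. Running the algorithm with 1/⌈16/ε⌉ in place of ε gives the theorem. ∎

## 4 Concluding Remarks

If all release times are 0, then W_σ(A) = W₁(A)/σ, and Theorem 2 gives a PTAS for the min-max starting time problem, although a slower one than that of [8]. With arbitrary release times, Theorem 1 shows that the extra speed cannot be traded for any constant factor in the objective, unless P = NP.

We have not determined the best ratio at speed 1. It lies between Ω(lg lg n) and the ratio n of Proposition 1. Our construction stops at lg lg n because each additional unit of delay raises the size of a cell to a constant power, as in (3). It remains open whether a polylogarithmic ratio can be achieved with the given number of machines at their given speed.
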